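# A Short Coupling Proof of the Interruption Theorem for Options

Claude

*Autonomous unpublished manuscript*

## Abstract

The interruption theorem of Sutton, Singh, Precup and Ravindran says that a policy over options is improved by abandoning an option when continuing is worth less than choosing again. We derive both its weak and its strict form, for semi-Markov options, from one inequality obtained by running the old and new policies together until they first differ. Throughout, returns are absolutely integrable and the discount rate is positive. For discounted problems with bounded rewards, and for finite state sets with or without discounting, the proof ends by taking a supremum and needs no option models, Bellman equations or limits. In the remaining cases the statement can fail, and the same inequality proves it under a tail condition that is necessary and sufficient.

An agent that is partway through a temporally extended action, or *option*, may find that it would do better to stop and choose again. Kaelbling (1993) and Dietterich (1998) demonstrated gains from such switching. Sutton, Singh, Precup and Ravindran (1999) gave the general theorem (see also Sutton, Precup & Singh, 1999). Their proof compares the multi-time model of each option with that of its interrupted version, substitutes the comparison repeatedly into a Bellman equation, and passes to the limit. Later work treats repeated interruption (Mann, Mankowitz & Mannor, 2014), off-policy termination (Harutyunyan et al., 2018), average reward (Wan, Naik & Sutton, 2021) and deeper hierarchies (Liu & Jing, 2026).

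The proof given here looks at a single moment, the first interruption. Before that moment the two policies behave identically, however many options they complete. At that moment the interrupted policy starts afresh. The difference between the two value functions is therefore bounded by an average of its own values, and this determines its sign. Sections 1 and 2 fix notation, Section 3 contains the whole proof, and Section 4 shows why the hypotheses are there.

## 1 MDP Framework

We consider a Markov decision process (MDP) with states $s_t\in\mathcal S$, actions $a_t$, rewards $r_{t+1}$ and discount rate $0<\gamma\le 1$. (The degenerate case $\gamma=0$ is settled in Section 4.) The state and action sets may be continuous, in which case all functions are taken to be measurable. An episode that ends is regarded as entering an absorbing state with zero reward.

The *value* of a state under a policy is the expectation of the return $\sum_{t\ge0}\gamma^t r_{t+1}$ when the policy is started there. So that values are well defined and finite, we assume that the policies being compared satisfy

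$$E\Big\{\sum_{t\ge0}\gamma^t\,|r_{t+1}|\Big\}<\infty\quad\text{from every start state.}\tag{1}$$

This is automatic if $\gamma<1$ and the rewards are bounded. We write $x^+=\max(x,0)$.

## 2 Options

A *semi-Markov option* $o=\langle\mathcal I,\pi,\beta\rangle$ may be started in any state of $\mathcal I$. Its policy $\pi$ and termination probability $\beta$ may depend on the whole history $h$ since it was started. After each step a fresh number $u$ is drawn uniformly from $[0,1)$, and the option ends if $u<\beta(h)$.

A *Markov policy over options*, $\mu$, picks option $o$ with probability $\mu(s,o)$ whenever it needs a new option in state $s$. Thus, when an option ends in $s$, the policy *starts afresh*: given the past, its future is distributed as a new run from $s$. Its value function is $V^\mu$. We write $Q^\mu(h,o)$ for the expected return, counted from the end of $h$, if $o$ is continued past $h$ and $\mu$ takes over when $o$ ends.[1]

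## 3 Interrupting Options

For each option $o$, choose any set of histories $h$, of at least one step, such that

$$\beta(h)<1\qquad\text{and}\qquad Q^\mu(h,o)<V^\mu(s),$$

where $s$ is the last state of $h$. These are the *interrupted histories*. Put $\beta'=1$ on them and $\beta'=\beta$ elsewhere. The *interrupted policy* $\mu'$ picks options just as $\mu$ does, but ends them according to $\beta'$.

We say that an *interruption* occurs when $\beta(h)\le u<\beta'(h)$, that is, when $\mu'$ ends an option that $\mu$ would have continued. Let $\tau_n\ge n$ be the time of the $n$th interruption in a run of $\mu'$, with $\tau_n=\infty$ if there are fewer than $n$. A term with the factor $\gamma^{\tau_n}$ counts as zero when $\tau_n=\infty$, even if $\gamma=1$.

The original statement puts no condition on the MDP, but its passage to the limit tacitly needs one (see Section 4). The statement below makes this explicit. By its last sentence, it covers every instance satisfying (1) in which the original conclusions are true.

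**Theorem 1 (Interruption)** *Let $\mu$ be a Markov policy over any set of semi-Markov options, and let $\mu'$ be an interrupted policy of $\mu$. Suppose that $0<\gamma\le1$, that both policies satisfy (1), and that at least one of the following holds:*

*(a) $\gamma<1$ and the rewards are bounded;*

*(b) $\mathcal S$ is finite;*

*(c) from every start state, $E\{\gamma^{\tau_n}V^\mu(s_{\tau_n})^+\}\to0$ as $n\to\infty$.*

*Then*

1. *$V^{\mu'}(s)\ge V^\mu(s)$ at every state $s$.*
2. *The inequality is strict at every $s$ from which $\mu'$ meets an interrupted history with positive probability.*

*Conversely, given (1), conclusion 1 implies (c).*

**Proof:** Let $L=V^\mu-V^{\mu'}$. Start both policies in $s$ and give them the same random numbers. Since $\beta'\ge\beta$, the two runs coincide until the first interruption, at time $\tau=\tau_1\ge1$. Let $o$ be the option then running and $h$ its history. From that point $\mu$ continues $o$ and expects $Q^\mu(h,o)<V^\mu(s_\tau)$, while $\mu'$ starts afresh and expects $V^{\mu'}(s_\tau)$. The earlier rewards cancel, so[2]

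$$L(s)\;=\;E\big\{\gamma^\tau\,[\,Q^\mu(h,o)-V^{\mu'}(s_\tau)\,]\big\}\;\le\;E\big\{\gamma^\tau L(s_\tau)\big\}.\tag{2}$$

The inequality is strict if $\Pr\{\tau<\infty\}>0$, and otherwise both sides are $0$.

Under (a) or (b), $M=\sup_sL(s)$ is finite. If $M>0$, then (2) gives $L(s)<\gamma M$ for every $s$. This is impossible if $\gamma<1$, and also impossible if the supremum is attained. Hence $L\le0$, which is conclusion 1.

Under (c), note that (2) gives $L(s)^+\le E\{\gamma^\tau L(s_\tau)^+\}$. Since $\mu'$ starts afresh at each interruption, $n$ applications yield

$$L(s)^+\le E\{\gamma^{\tau_n}L(s_{\tau_n})^+\}\le E\{\gamma^{\tau_n}V^\mu(s_{\tau_n})^+\}+E\{\gamma^{\tau_n}|V^{\mu'}(s_{\tau_n})|\}.$$

The first term on the right tends to $0$ by (c). The second is at most $E\{\sum_{t\ge n}\gamma^t|r_{t+1}|\}$ under $\mu'$, which tends to $0$ by (1). So again $L\le0$. Conversely, if $V^\mu\le V^{\mu'}$, the first term is at most the second, and (c) follows.

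Finally, at an interrupted history an interruption occurs with probability $1-\beta(h)>0$. For $s$ as in conclusion 2, then, (2) is strict and its right side is at most $0$. Hence $L(s)<0$. ◇

In the two standard settings, (a) and (b), the proof consists of (2), a supremum and the last paragraph. It dispenses with the original proof's multi-time models, its Bellman equation, its division of each option's trajectories into two classes, and its infinite expansion. Options that end normally need no attention, because they end in both runs. Only case (c) retains the original device of iterating an inequality, now once per interruption.

Other approaches use more machinery. Mann et al. (2014) and Harutyunyan et al. (2018) work with Bellman operators for discounted problems. Liu and Jing (2026) obtain a hierarchical counterpart of conclusion 1 from a contracting Bellman operator, assuming bounded rewards and uniform termination. One can also treat the pairs $(h,o)$ as states of a larger MDP, as Harb et al. (2018) do for Markov options, and invoke policy improvement (Howard, 1960) or the performance difference lemma (Kakade & Langford, 2002). Written out, that route needs the larger process, its Bellman equation, and an expansion, telescoping or contraction argument. Inequality (2) comes straight from the definition of value and constrains a single function on $\mathcal S$.

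The individual tools are familiar. Schulman et al. (2015) couple two policies in order to compare their values. The supremum step is the maximum principle behind the contraction arguments of dynamic programming (Denardo, 1967), which Vajjha et al. (2020) use to shorten the proof of ordinary policy improvement. Oren et al. (2026) collapse the stretches on which a policy is unchanged into single transitions. Condition (c) is an analogue of the *equalizing* condition of Dubins and Savage (1965; see also Sudderth, 1972). Our contribution is to derive the interruption theorem from (2), which to our knowledge has not been done before.

## 4 Illustration

Both tasks studied by Sutton, Singh, Precup and Ravindran (1999) have continuous states, and both fall under (c). In their minimum-time navigation task no reward is positive, so $(V^\mu)^+=0$. In such a task it is enough that $\mu$ reach the goal in finite expected time from each state, since (1) for $\mu'$ then follows.[3] In their mission planning task the fuel supply bounds the length of an episode, so $\tau_n=\infty$ for all large $n$.

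To see that some condition is needed, let $\gamma=1$ and let the nonterminal states be $1,2,3,\dots$ In state $i$, the action *wait* pays $0$ and leads to $i+1$, and the action *stop* pays $c_i=1-1/i$ and ends the episode. There is one option, which waits once and then stops, so $V^\mu(i)=c_{i+1}$. After the waiting step from $i$, continuing is worth $c_{i+1}$ and starting afresh is worth $c_{i+2}$, which is more. We may therefore interrupt after every waiting step. But then $\mu'$ waits forever, and

$$V^{\mu'}(i)=0<V^\mu(i).$$

The rewards are bounded and (1) holds, but the expectation in (c) tends to $1$. This is the classical example of endless postponement from gambling theory, recast with options.

Now merge all the nonterminal states into one and let *stop* pay $1$. Continuing and starting afresh are both worth $1$. If interruption were allowed on ties, it would lower the value from $1$ to $0$. So in case (b) with $\gamma=1$, even conclusion 1 depends on the strictness of the interruption rule. The original argument for that conclusion uses only $Q^\mu\le V^\mu$, so its limit needs further justification in this case. The supremum argument uses strictness directly.

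Lastly, if $\gamma=0$ then only the first reward counts, and $V^{\mu'}=V^\mu$. Conclusion 1 is then trivial and conclusion 2 can fail. For example, take one state and one option that earns $1$, then $0$, and then ends. It may be interrupted after its first step, and the value remains $1$.

## 5 Closing

An interruption is both the first point at which the two policies differ and a fresh start for the interrupted one. These two facts give inequality (2), from which weak and strict improvement follow. With a positive discount rate and absolutely integrable returns, the theorem holds exactly when the tail condition (c) does. That condition need not be checked for discounted problems with bounded rewards or for finite state sets. We have not treated infinite values or the average-reward criterion.

## Footnotes

[1] One could instead evaluate the option just before the termination draw at $h$, obtaining $\beta(h)V^\mu(s)+(1-\beta(h))Q^\mu(h,o)$, where $s$ is the last state of $h$. When $\beta(h)<1$, this is below $V^\mu(s)$ exactly when $Q^\mu(h,o)$ is. The two conventions therefore permit the same interruptions.

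[2] The random variable in the middle of (2) is the conditional expectation of the difference of the two returns, given the common run through the termination draw at time $\tau$. It is integrable by (1). The random variable on the right exceeds it whenever $\tau<\infty$ and equals it otherwise, so its expectation is well defined, possibly as $+\infty$.

[3] Suppose that no reward is positive and that $V^\mu$ is finite. Let $R_k=\sum_{t<k}\gamma^tr_{t+1}$ along a run of $\mu'$. The same coupling gives $V^\mu(s)\le E\{R_\tau\}+E\{\gamma^\tau V^\mu(s_\tau)\}$. All terms are nonpositive, so iteration gives $V^\mu(s)\le E\{R_{\tau_n}\}\le E\{R_n\}$. Monotone convergence now yields (1) for $\mu'$.
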